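\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RB}{\mathbb R}
\newcommand{\CM}{\mathcal C}
\newcommand{\PM}{\mathcal P}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Dimension Threshold for Global Convergence\\ of the Concave-Convex Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

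\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far the hypotheses behind the global convergence of the concave-convex procedure (CCCP) can be relaxed in a given dimension. Kang, Zhang and Li proved convergence for a coercive Kurdyka-\L{}ojasiewicz objective $u-v$ when $u$ is strongly convex and $\nabla v$ is Lipschitz continuous. We consider coercive problems with semialgebraic data in which, on bounded sets, $u$ is uniformly convex of order $2+\alpha$ and $\nabla v$ is H\"older continuous of order $1/(1+\beta)$. For $0<\alpha,\beta\le 1/10$, we show that the least dimension in which the iterates can fail to converge is, up to absolute constant factors,
\[
\frac{\log(1/\min\{\alpha,\beta\})}{\max\{\alpha,\beta\}}.
\]
For such problems on $\RB^p$, the two hypotheses can therefore be relaxed together by an amount of order $(\log p)/p$, and no more. The proof combines a convergence theorem that does not involve the Kurdyka-\L{}ojasiewicz exponent with matching examples whose limit points fill a circle.
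\end{abstract}

\section{Introduction}

The concave-convex procedure (CCCP) of \citet{yuille}, a form of the DC algorithm \citep{pham}, is one of the basic majorization minimization (MM) methods. To minimize a difference $u-v$ of convex functions over a convex set, it repeatedly replaces $v$ by its tangent at the current estimate and solves the resulting convex problem.

The objective values decrease by construction. Global convergence, meaning convergence of the whole sequence of estimates from every starting point, is more delicate. \citet[Section 6]{kang} established it for coercive objectives with the Kurdyka-\L{}ojasiewicz (K\L) property, a class that includes all coercive semialgebraic problems. They take $u$ and $v$ to be $C^1$ and impose two curvature hypotheses: $u$ is strongly convex, and $\nabla v$ is Lipschitz continuous.

We are interested in how much room these two hypotheses leave. Suppose that $u$ is only uniformly convex of order $2+\alpha$ and that $\nabla v$ is only H\"older continuous of order $1/(1+\beta)$. The usual K\L{} computation then requires $\theta(1+\alpha)(1+\beta)<1$, where $\theta$ is the K\L{} exponent of the objective. Since $\theta$ can be arbitrarily close to $1$ already for polynomials in one variable, that computation allows no relaxation valid for all semialgebraic problems. We show that there is such a relaxation in every dimension $p$, and we determine its size. Write
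\[
m=\min\{\alpha,\beta\},\qquad M=\max\{\alpha,\beta\}.
\]
For coercive problems with semialgebraic $C^1$ components and a closed convex semialgebraic feasible set, our contributions are as follows.
\begin{itemize}
\item We prove that CCCP converges to a critical point whenever $M\le1/10$ and $20m(1+16M)^p<1$. The condition involves neither the K\L{} exponent nor the degrees of the polynomials that describe the data (Theorem~\ref{thm:conv}).
\item We construct unconstrained instances in every dimension $p\ge13n+23$, where $n\ge1$ is any integer with $m(1+M/2)^n>6$, for which the limit points of a CCCP sequence form a circle. Every subproblem has a unique solution (Theorem~\ref{thm:div}).
\item We conclude that for $0<\alpha,\beta\le1/10$ the least dimension of a nonconvergent instance is $\Theta(M^{-1}\log(1/m))$. When $\alpha=\beta$, the admissible relaxation in $\RB^p$ is $\Theta((\log p)/p)$. When one of the two exponents is fixed in $(0,1/10]$, the admissible value of the other is positive but exponentially small in $p$ (Theorem~\ref{thm:threshold} and Corollary~\ref{cor:regimes}).
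\end{itemize}

\subsection{Related Work and Organization}

\citet{sriperumbudur} analyzed CCCP by Zangwill's theory. For strictly convex components, their result leaves open the possibility of a continuum of limit points. \citet{kang} excluded it under the hypotheses above. \citet{lethi} obtained convergence for subanalytic data when one component is strongly convex and one has a locally Lipschitz gradient; see also \citet{niu}, and \citet{bp16} for tame MM schemes with strongly convex surrogates. For proximal variants, \citet{liu} and \citet{banert} removed the smoothness of the concave part by using a primal-dual potential. These analyses start from a decrease that is quadratic in the step. No such decrease is available when $\alpha$ and $\beta$ are both positive. We are not aware of earlier work that ties the admissible exponents to the dimension.

On the negative side, \citet[Example 2]{niu} gives a polyhedral DC problem on which the iterates oscillate because the subproblems have many solutions. The examples of \citet{absil} and \citet{bp22} for other descent methods use functions that are not semialgebraic. Prescribing first-order data along a spiral and then extending them is a known device, used recently by \citet{tao}. A spiral is not semialgebraic, so we prescribe data on a family of tori and let the rotation arise from the iteration.

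Our tools have the following origins. The convergence proof uses Lipschitz stratifications \citep{mostowski,par88,par94}, a decomposition of \citet{kur92}, and the point-removal argument of \citet{young}. Following a sequence through shrinking neighborhoods of strata is an idea that appears in the study of subgradient methods by \citet{lai} and \citet{chzhen}. Lemma~\ref{lem:descent}(ii) adapts the curve argument by which \citet{kur98} proved the K\L{} inequality. Our extension lemma combines envelope formulas of the kind studied by \citet{azagra} with the proximal average \citep{bauschke}.

Section~\ref{sec:pre} collects the geometric tools, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:cccp} derives the basic properties of CCCP. Section~\ref{sec:conv} contains the convergence theorem. Section~\ref{sec:div} presents the examples and the resulting threshold, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

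\section{Preliminaries}\label{sec:pre}

Norms are Euclidean, and $\dist(\z,\varnothing)=+\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance and the starting point, but not on iteration indices or on the small scales introduced in the proofs.

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We use the following standard facts \citep{bochnak}. Partial minimization and maximization preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic curve on $(0,s_0)$ has a convergent Puiseux expansion at $0$. A continuous semialgebraic function on $\RB^p$ has polynomial growth. The semialgebraic objectives considered below have the K\L{} property \citep{bdl}.

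\subsection{Lipschitz stratifications}

Given a partition of a set into manifolds, called strata, a vector field is \emph{tangent} if its value at each point is tangent to the stratum through that point.

\begin{theorem}[\citealp{par88,par94,kur92}]\label{thm:strat}
Let $\Gamma$ be a compact semialgebraic subset of a Euclidean space, with $\dim\Gamma\le p$. There are a constant $C$ and closed subanalytic sets
\[
\Gamma=\Gamma^p\supset\Gamma^{p-1}\supset\dots\supset\Gamma^0\supset\Gamma^{-1}=\varnothing
\]
such that each stratum $S^j=\Gamma^j\setminus\Gamma^{j-1}$ is empty or a $C^1$ manifold of dimension $j$, and the following hold.
\begin{enumerate}
\item[(i)] If $\Gamma^{j-1}\subset W\subset\Gamma^j$, then every tangent field on $W$ that is $L$-Lipschitz and bounded by $K$ extends to a $C(L+K)$-Lipschitz tangent field on $\Gamma^j$.
\item[(ii)] Each $S^j$ is a finite union of sets, called \emph{pieces}, such that any two points $\ba,\ba'$ of a piece are joined in that piece by a piecewise $C^1$ arc of length at most $C\|\ba'-\ba\|$.
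\end{enumerate}
\end{theorem}

Part (i) is the existence of Lipschitz stratifications \citep{par94}, in the form given by \citet[Proposition 1.5]{par88}. Part (ii) is the theorem of \citet{kur92}, applied to the bounded subanalytic set $S^j$. We need the consequence that a short chord of a piece can be transported over all of $\Gamma$.

\begin{lemma}\label{lem:field}
There are constants $c,C$ with the following property. Let $0<R\le1$, and let $\ba,\ba'$ lie in one piece of $S^j$, with $\dist(\ba,\Gamma^{j-1})\ge R$ and $\|\ba'-\ba\|\le cR$. Put $L=C\|\ba'-\ba\|/R$. Then there is an $L$-Lipschitz vector field $\xi$ on $\Gamma$ such that
\begin{enumerate}
\item[(i)] $\|\xi(\ba)-(\ba'-\ba)\|\le L\|\ba'-\ba\|$;
\item[(ii)] for every $\z\in\Gamma$ and $h\in(0,1]$, some $\z'\in\Gamma$ satisfies $\|\z-\z'-h\xi(\z)\|\le Lh^2\|\xi(\z)\|$.
\end{enumerate}
\end{lemma}

\section{Problem and Assumptions}\label{sec:problem}

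Let $\delta_\CM$ denote the indicator function of a set $\CM\subset\RB^p$. We study the problem
\begin{equation}\label{eq:problem}
\min_{\w\in\RB^p}\Big\{F(\w)=\delta_\CM(\w)+u(\w)-v(\w)\Big\}.
\end{equation}

\begin{assumption}\label{ass:data}
The set $\CM$ is nonempty, closed, convex and semialgebraic. The functions $u,v:\RB^p\to\RB$ are convex, $C^1$ and semialgebraic. The objective $F$ is coercive.
\end{assumption}

\begin{assumption}\label{ass:exp}
The exponents $\alpha,\beta\ge0$ are such that every bounded subset of $\RB^p$ admits constants $c,C$ for which all $\w,\w'$ in that set satisfy
\begin{enumerate}
\item[(i)] $\ip{\nabla u(\w)-\nabla u(\w')}{\w-\w'}\ge c\|\w-\w'\|^{2+\alpha}$;
\item[(ii)] $\|\nabla v(\w)-\nabla v(\w')\|\le C\|\w-\w'\|^{1/(1+\beta)}$.
\end{enumerate}
\end{assumption}

The case $\alpha=\beta=0$ is the local form of the curvature hypotheses of \citet{kang}. Assumption~\ref{ass:exp} becomes weaker as either exponent grows. For example, $\sum_i|w_i|^{2+\alpha}$ satisfies (i), and $\sum_i|w_i|^{1+1/(1+\beta)}$ satisfies (ii). Both functions are semialgebraic when the exponents are rational.

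\begin{definition}
The \emph{critical dimension} $p^*(\alpha,\beta)$ is the least $p$ for which some instance of (\ref{eq:problem}) satisfying Assumptions~\ref{ass:data} and~\ref{ass:exp} has a nonconvergent CCCP sequence. It is $+\infty$ if there is no such $p$.
\end{definition}

\section{The Concave-Convex Procedure}\label{sec:cccp}

CCCP is the iteration
\begin{equation}\label{eq:cccp}
\g^{(k)}=\nabla v(\w^{(k)}),\qquad
\w^{(k+1)}=\argmin_{\w\in\CM}\Big\{u(\w)-\ip{\g^{(k)}}{\w}\Big\}.
\end{equation}
Under our assumptions the function being minimized is strictly convex, and up to a constant it majorizes the coercive function $F$. Hence $\w^{(k+1)}$ exists and is unique. After discarding one iterate, we may assume $\w^{(0)}\in\CM$. The decrease $G_k=F(\w^{(k)})-F(\w^{(k+1)})$ splits as $G_k=U_k+V_k$, where
\begin{align*}
U_k&=u(\w^{(k)})-u(\w^{(k+1)})-\ip{\g^{(k)}}{\w^{(k)}-\w^{(k+1)}}\ge0,\\
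V_k&=v(\w^{(k+1)})-v(\w^{(k)})-\ip{\g^{(k)}}{\w^{(k+1)}-\w^{(k)}}\ge0.
\end{align*}
In particular, the iterates are bounded.

\begin{lemma}\label{lem:descent}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:exp} hold. Then
\begin{enumerate}
\item[(i)] $U_k\ge c\|\w^{(k+1)}-\w^{(k)}\|^{2+\alpha}$ and $V_k\ge c\|\g^{(k+1)}-\g^{(k)}\|^{2+\beta}$;
\item[(ii)] $\sum_{l\ge k}\sqrt{G_l}=O(k^{-\kappa})$ for some $\kappa>0$.
\end{enumerate}
\end{lemma}

If $m=0$, Lemma~\ref{lem:descent} already shows that the iterates or the gradients have finite length. If $m>0$, a step can be much longer than $\sqrt{G_k}$, and we have to exploit cancellation between steps. The next lemma puts the two cases $\alpha\le\beta$ and $\beta<\alpha$ into a common form.

\begin{lemma}\label{lem:chain}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:exp} hold. Let $\sigma_k=\sqrt{G_k+G_{k+1}}$ and
\[
\z_k=(\x_k,\y_k)=\begin{cases}(\w^{(k+1)},\g^{(k)})&\text{if }\alpha\le\beta,\\ (\g^{(k)},\w^{(k)})&\text{if }\beta<\alpha.\end{cases}
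\]
All $\z_k$ lie in a compact semialgebraic set $\Gamma\subset\RB^p\times\RB^p$ of dimension at most $p$ such that, for all $k$ and all $s<t$,
\begin{enumerate}
\item[(H1)] $\ip{\x_t-\x_s}{\y_t-\y_s}\ge c\|\x_t-\x_s\|^{2+m}$;
\item[(H2)] $\ip{\x_k-\x'}{\y_{k+1}-\y'}\ge-\sigma_k^2$ for every $(\x',\y')\in\Gamma$;
\item[(H3)] $\|\x_{k+1}-\x_k\|^{2+m}\le C\sigma_k^2$;
\item[(H4)] $\|\y_t-\y_s\|\le C(\|\x_{t-1}-\x_s\|+\sigma_s)^{1/(1+M)}$.
\end{enumerate}
\end{lemma}

\section{Convergence Analysis}\label{sec:conv}

We call $\omega(s,t)=\sum_{k=s}^{t-1}\sigma_k$ the \emph{cost} of the iterations from $s$ to $t$. The total cost is finite by Lemma~\ref{lem:descent}. It remains to show that the sequence cannot travel far at small cost.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $\Gamma\subset\RB^p\times\RB^p$ be a compact semialgebraic set of dimension at most $p$. Suppose that $\z_k\in\Gamma$ and $\sigma_k\ge0$ satisfy (H1)--(H4), where $0\le m\le M$, $0<M\le1/10$ and $20m(1+16M)^p<1$. Then there is $\omega_0>0$ such that
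\[
\|\z_t-\z_s\|\le C\,\omega(s,t)^{4/5}\qquad\text{whenever }s<t\text{ and }\omega(s,t)\le\omega_0.
\]
\end{lemma}

The proof is an induction over the strata of $\Gamma$, from the highest dimension down. Away from $\Gamma^{j-1}$, moving $\x_k$ by a small distance $R$ costs at least $R^{1+b_j}$. To prove this, we split a stretch of the sequence into parts of two kinds. Parts that stay away from $\Gamma^j$ are covered by the previous stage. Parts that begin and end near the same piece of $S^j$ are controlled by testing (H2) along the field of Lemma~\ref{lem:field}. Each stage multiplies the loss $b_j$ by about $1+16M$, which explains the form of the hypothesis.

\begin{theorem}[Global Convergence]\label{thm:conv}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:exp} hold with
\[
M\le\tfrac1{10}\qquad\text{and}\qquad 20\,m\,(1+16M)^p<1.
\]
Then every sequence generated by (\ref{eq:cccp}) converges to a critical point $\w^*$ of $F$. Moreover, $\|\w^{(k)}-\w^*\|=O(k^{-\vartheta})$ for some $\vartheta>0$ depending on the instance and the starting point.
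\end{theorem}

Compared with the theorem of \citet{kang}, this weakens both curvature hypotheses. In exchange it asks for semialgebraic data rather than the K\L{} property of $F$ alone, and it does not assert finite length.

\section{Nonconvergent Instances}\label{sec:div}

We now show that the multiplicative loss in the Main Lemma really occurs. Fix rational $\alpha,\beta>0$ and an integer $n\ge1$ with $m(1+M/2)^n>6$.

\subsection{Construction of the Surrogate}

Set $J=n+1$ and
\[
a_0=0,\qquad a_j=(1+M/2)^{j-1}\quad(1\le j\le J),\qquad N=\frac{ma_J}2-1>2,
\]
\[
q=2+m,\qquad \nu_x=\frac q{2+\alpha},\qquad \nu_y=\frac q{2+\beta},\qquad \nu=\nu_x+\nu_y=1+\frac q{2+M}\le2.
\]
Let $\Omega$ be the set of points $P=(t,\theta_0,\dots,\theta_J)$ with $t\in[0,1]$ and $\theta_j\in\RB/2\pi\mathbb Z$. We regard $\Omega$ as a compact semialgebraic set by identifying $\theta_j$ with $e^{\ii\theta_j}$. For two points $P=(t,\theta)$ and $P'=(t',\theta')$, put
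\[
\tau=t^{\nu_y/\nu}\,t'^{\,\nu_x/\nu},\qquad \Delta_j=\theta_j'-\theta_j,\qquad \zeta_j=\tau^{a_j}(e^{\ii\Delta_j}-1),\qquad \zeta_{J+1}=0,
\]
with the convention $0^0=1$. Define
\begin{align}
E&=|\zeta_0-\tau\zeta_1|^2+\sum_{j=1}^J\tau^{ma_j}|\zeta_j-\zeta_{j+1}|^2,\label{eq:E}\\
D(P,P')&=(t'-t)^2+E+\frac{\tau^N(t'-t)\sin\Delta_0}{J+1}.\label{eq:D}
\end{align}

One may picture a train of gears with radii $t^{a_j}$, where $E$ charges for slipping between neighbors. Each coupling is only slightly weaker than the previous one, and this keeps $D$ nearly quadratic. If all the gears turn together, however, only the last and weakest term of $E$ resists. The small final term of (\ref{eq:D}) then suffices to turn gear $0$, which has radius $1$, infinitely often as $t$ decreases to $0$.

We measure distances on $\Omega$ by the pseudometric
\[
\varrho(P,P')=|t-t'|+\sum_{j=0}^J\big|t^{a_j}e^{\ii\theta_j}-t'^{\,a_j}e^{\ii\theta'_j}\big|.
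\]

\begin{lemma}\label{lem:kernel}
The following hold on $\Omega\times\Omega$.
\begin{enumerate}
\item[(i)] $D(P,P')\ge\frac12\big((t'-t)^2+E\big)\ge c\,\varrho(P,P')^q$.
\item[(ii)] There are continuous semialgebraic maps $X,Y:\Omega\to\RB^{13n+23}$ such that $D(P,P')=-\ip{Y(P)}{X(P')}$ and
\[
\|X(P)-X(P')\|^{2+\alpha}+\|Y(P)-Y(P')\|^{2+\beta}\le C\varrho(P,P')^q.
\]
At $t=0$, two coordinates of $X$ equal $\cos\theta_0$ and $\sin\theta_0$, and the others are constant.
\end{enumerate}
\end{lemma}

Next put $A=qa_J$. Fix integers $K\ge\max\{2A+5,(3A+6)/m\}$ and $S\ge q(K+1)$. The function
\[
Q(P'|P)=t'^{\,S}+D(P,P')
\]
is a surrogate for the objective $t^S$ on $\Omega$. For $t_*\in(0,1/4)$, the steps of the corresponding MM algorithm form the compact semialgebraic set
\[
\PM=\Big\{(P,P')\in\Omega\times\Omega:\ t\le t_*,\ P'\in\argmin Q(\cdot|P)\Big\}.
\]

\begin{lemma}\label{lem:mm}
If $t_*$ is small enough, the following hold.
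\begin{enumerate}
\item[(i)] For all $(P,P'),(\tilde P,\tilde P')\in\PM$,
\[
Q(\tilde P'|P)-Q(P'|P)\ge c\big(\varrho(P,\tilde P)+\varrho(P',\tilde P')\big)^q.
\]
\item[(ii)] Let $(P_k,P_{k+1})\in\PM$ for all $k\ge0$, and let the first coordinate $t_0$ of $P_0$ be positive. Then $t_k\to0$, and every angle is a limit point of the $\theta_0$-coordinates of the $P_k$.
\end{enumerate}
\end{lemma}

\subsection{Realization as a Concave-Convex Procedure}

The inequalities in Lemmas~\ref{lem:kernel} and~\ref{lem:mm} are the compatibility conditions for the following extension result.

\begin{lemma}\label{lem:ext}
Let $\mathcal J\subset\RB^p\times\RB^p\times\RB$ be a nonempty compact semialgebraic set such that all $(\x,\y,f),(\x',\y',f')\in\mathcal J$ satisfy
\begin{equation}\label{eq:jets}
f'-f-\ip{\y}{\x'-\x}\ge c_0\big(\|\x'-\x\|^{2+\alpha}+\|\y'-\y\|^{2+\beta}\big),
\end{equation}
where $c_0>0$ and $\alpha,\beta>0$ are rational. Then there is a convex semialgebraic $C^1$ function $\varphi:\RB^p\to\RB$ with $\nabla\varphi(\x)=\y$ for all $(\x,\y,f)\in\mathcal J$. It satisfies both inequalities of Assumption~\ref{ass:exp} on bounded sets.
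\end{lemma}

\begin{theorem}[Nonconvergence]\label{thm:div}
Let $\alpha,\beta>0$ be real, and let $n\ge1$ be an integer with $m(1+M/2)^n>6$. For every $p\ge13n+23$ there are functions $u,v$ satisfying Assumptions~\ref{ass:data} and~\ref{ass:exp} with $\CM=\RB^p$, and a starting point for which the limit points of (\ref{eq:cccp}) form a circle. Moreover, each of $u$ and $v$ satisfies both inequalities of Assumption~\ref{ass:exp}.
\end{theorem}

\subsection{The Dimension Threshold}

Theorems~\ref{thm:conv} and~\ref{thm:div} together locate the critical dimension.

\begin{theorem}[Critical Dimension]\label{thm:threshold}
For $0<\alpha,\beta\le1/10$,
\[
\frac{\log(1/(20m))}{\log(1+16M)}\ \le\ p^*(\alpha,\beta)\ \le\ 36+\frac{13\log(6/m)}{\log(1+M/2)}.
\]
Consequently, on this range, $p^*(\alpha,\beta)$ lies between two absolute positive multiples of $M^{-1}\log(1/m)$.
\end{theorem}

\begin{corollary}\label{cor:regimes}
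Call $(\alpha,\beta)$ \emph{admissible in $\RB^p$} if every CCCP sequence converges for every instance on $\RB^p$ that satisfies Assumptions~\ref{ass:data} and~\ref{ass:exp}.
\begin{enumerate}
\item[(i)] The supremum $\varepsilon_p$ of all $\varepsilon$ for which $(\varepsilon,\varepsilon)$ is admissible satisfies, as $p\to\infty$,
\[
\Big(\frac1{16}-o(1)\Big)\frac{\log p}p\le\varepsilon_p\le\big(26+o(1)\big)\frac{\log p}p.
\]
\item[(ii)] Fix $\beta\in(0,1/10]$. For all large $p$, the supremum $\alpha_p$ of all $\alpha$ for which $(\alpha,\beta)$ is admissible satisfies
\[
\tfrac1{20}(1+16\beta)^{-p}\le\alpha_p\le6(1+\beta/2)^{-\lfloor(p-23)/13\rfloor}.
\]
\item[(iii)] If $p\ge36$, then for every $\alpha>0$ there is a $\beta$ for which $(\alpha,\beta)$ is not admissible.
\end{enumerate}
Statements (ii) and (iii) also hold with the roles of $\alpha$ and $\beta$ exchanged.
\end{corollary}

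\section{Conclusions}\label{sec:concl}

For coercive semialgebraic problems, we have measured the room left by the two curvature hypotheses in the CCCP theorem of \citet{kang}. In each dimension both can be relaxed at once, whatever the K\L{} exponent. For exponents in $(0,1/10]$, convergence first fails in a dimension of order $M^{-1}\log(1/m)$. We have not determined the leading constant, and our convergence theorem does not cover exponents above $1/10$.

\appendix
\section{Proofs}

\subsection{The proof of Lemma~\ref{lem:field}}

Let $\z\in S^j$ satisfy $\dist(\z,\Gamma^{j-1})\ge R/2$, and let $\e$ be tangent to $S^j$ at $\z$. The field equal to $\e$ at $\z$ and to $0$ on $\Gamma^{j-1}$ is $(2\|\e\|/R)$-Lipschitz and bounded by $\|\e\|$. Apply Theorem~\ref{thm:strat}(i) at the levels $j,j+1,\dots,p$. Since $\Gamma$ is bounded and $R\le1$, we obtain a tangent field on $\Gamma$ with value $\e$ at $\z$ and Lipschitz constant $C\|\e\|/R$. Call it an extension of $\e$.

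Join $\ba$ to $\ba'$ in $S^j$ by a unit-speed arc of length $l\le C\|\ba'-\ba\|$. If $c$ is small, then $l\le R/2$, so the arc stays at distance at least $R/2$ from $\Gamma^{j-1}$. Extending a velocity vector of the arc and evaluating at $\ba$ shows that this velocity is within $Cl/R$ of the tangent space to $S^j$ at $\ba$. By integration, $\ba'-\ba$ is within $Cl^2/R$ of that space. Let $\xi$ be an extension of the orthogonal projection of $\ba'-\ba$ onto it. This gives the Lipschitz bound and (i).

Decrease $c$ so that $L\le1$, and extend $\xi$ to an $L$-Lipschitz field on the ambient space by Kirszbraun's theorem. At every point of the closed set $\Gamma$, the vector $-\xi$ is tangent to a manifold contained in $\Gamma$. By the invariance theorem of \citet{nagumo}, the flow of $-\xi$ preserves $\Gamma$. Let $\z'$ be the image of $\z$ at time $h$. Gronwall's inequality gives (ii), because $e^{Lh}-1-Lh\le L^2h^2$. \qed

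\subsection{The proof of Lemma~\ref{lem:descent}}

(i) Put $\bar u=u+\delta_\CM$. The optimality condition in (\ref{eq:cccp}) is $\g^{(k)}\in\partial\bar u(\w^{(k+1)})$, and $\partial\bar u$ is the sum of $\nabla u$ and the normal cone of $\CM$. Hence
\[
U_k\ge u(\w^{(k)})-u(\w^{(k+1)})-\ip{\nabla u(\w^{(k+1)})}{\w^{(k)}-\w^{(k+1)}}.
\]
Integrating Assumption~\ref{ass:exp}(i) along the segment gives the first bound. By monotonicity of the normal cone we also have, for $\w,\w'$ in a bounded set,
\begin{equation}\label{eq:ubar}
\ip{\g-\g'}{\w-\w'}\ge c\|\w-\w'\|^{2+\alpha}\qquad\big(\g\in\partial\bar u(\w),\ \g'\in\partial\bar u(\w')\big).
\end{equation}

For $\w,\w'$ in a bounded set, let $\psi=v-v(\w)-\ip{\nabla v(\w)}{\cdot-\w}\ge0$ and $\e=\nabla v(\w')-\nabla v(\w)$. Suppose $\e\ne0$. For $0\le h\le1$, Assumption~\ref{ass:exp}(ii) gives
\[
0\le\psi(\w'-h\e/\|\e\|)\le\psi(\w')-h\|\e\|+Ch^{1+1/(1+\beta)}.
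\]
Taking $h$ to be a small constant multiple of $\|\e\|^{1+\beta}$ yields
\begin{equation}\label{eq:coco}
v(\w')-v(\w)-\ip{\nabla v(\w)}{\w'-\w}\ge c\|\nabla v(\w')-\nabla v(\w)\|^{2+\beta}.
\end{equation}
This contains the second bound.

(ii) Let $F^*=\lim F(\w^{(k)})$ and $s_k=F(\w^{(k)})-F^*$. We may assume $s_k>0$ for all $k$, since otherwise $G_k$ is eventually zero. Let $T$ be the iteration map of (\ref{eq:cccp}), and put $G(\w)=F(\w)-F(T\w)$. The map $T$ is semialgebraic and preserves the compact set $\{F\le F(\w^{(0)})\}$. It is continuous there by (\ref{eq:ubar}).

For $0<s\le s_0$, the level set $\{F=F^*+s\}$ is compact. It is nonempty because $F$ is continuous on the convex set $\CM$. Choose a minimizer $\w(s)$ of $G$ on this set, semialgebraically in $s$. By Puiseux expansion, there is $\kappa\in(0,1/2]$ such that the derivatives of $\w(s)$ and $\nabla v(\w(s))$ are $O(s^{\kappa-1})$ as $s\to0$.

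Since $T\w$ minimizes a majorant of $F$, all $\w,\w'\in\CM$ satisfy
\begin{align*}
F(T\w)&\le F(\w')+v(\w')-v(\w)-\ip{\nabla v(\w)}{\w'-\w}\\
&\le F(\w')+\ip{\nabla v(\w')-\nabla v(\w)}{\w'-\w}.
\end{align*}
Take $\w=\w(s)$ and $\w'=\w(s-h)$, with $s$ small and $0<h\le s/2$. We get $G(\w(s))\ge h-Cs^{2\kappa-2}h^2$. Choosing $h$ to be a small multiple of $s^{2-2\kappa}$ gives $G(\w(s))\ge cs^{2-2\kappa}$. Hence, for large $k$,
\[
s_k-s_{k+1}=G_k\ge cs_k^{2-2\kappa}.
\]
It follows that $1/s_{k+1}-1/s_k\ge c$, so $s_k=O(1/k)$. By concavity of $s^\kappa$, it also follows that
\[
\sqrt{G_k}\le C(s_k-s_{k+1})s_k^{\kappa-1}\le C(s_k^\kappa-s_{k+1}^\kappa).
\]
Summation completes the proof. \qed

\subsection{The proof of Lemma~\ref{lem:chain}}

For a closed proper convex function $\varphi$, let $H_\varphi(\x,\y)=\varphi(\x)+\varphi^*(\y)-\ip{\x}{\y}\ge0$. If $\y'\in\partial\varphi(\x')$ and $H_\varphi(\x,\y)$ is finite, then
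\begin{equation}\label{eq:gap}
\ip{\x-\x'}{\y-\y'}=H_\varphi(\x,\y')+H_\varphi(\x',\y)-H_\varphi(\x,\y)\ge-H_\varphi(\x,\y).
\end{equation}
Take $\varphi=\bar u$ if $\alpha\le\beta$, and $\varphi=v^*$ otherwise. In both cases the bounded sequence $\z_k$ lies in the graph of $\partial\varphi$. Let $\Gamma$ be the intersection of this graph with a large closed ball. It is compact and semialgebraic. By monotonicity, $(\x,\y)\mapsto\x+\y$ is injective on $\Gamma$, so $\dim\Gamma\le p$.

Suppose $\alpha\le\beta$. Then (H1) is (\ref{eq:ubar}), and (H3) follows from Lemma~\ref{lem:descent}(i). We have $H_\varphi(\x_k,\y_{k+1})=U_{k+1}\le\sigma_k^2$, so (\ref{eq:gap}) gives (H2). Finally,
\[
\|\y_t-\y_s\|\le\|\g^{(t)}-\g^{(s+1)}\|+\|\g^{(s+1)}-\g^{(s)}\|\le C\|\x_{t-1}-\x_s\|^{1/(1+M)}+CV_s^{1/(2+M)}.
\]

Suppose $\beta<\alpha$. Adding (\ref{eq:coco}) to its mirror image gives (H1), and (H3) again follows from Lemma~\ref{lem:descent}(i). Now $H_\varphi(\x_k,\y_{k+1})=V_k\le\sigma_k^2$, which gives (H2). By (\ref{eq:ubar}),
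\[
\|\y_t-\y_s\|\le\|\w^{(t)}-\w^{(s+1)}\|+\|\w^{(s+1)}-\w^{(s)}\|\le C\|\x_{t-1}-\x_s\|^{1/(1+M)}+CU_s^{1/(2+M)}.
\]

In both cases (H4) follows, since $U_s,V_s\le\sigma_s^2$, the $\sigma_s$ are bounded, and $2/(2+M)\ge1/(1+M)$. \qed

\subsection{The proof of Lemma~\ref{lem:main}}

Stratify $\Gamma$ as in Theorem~\ref{thm:strat}. The hypothesis allows us to choose numbers
\[
\tfrac1{10}\ge b_0>b_1>\dots>b_p>2m\qquad\text{with}\qquad b_j>(1+16M)\,b_{j+1}\quad(0\le j\le p),
\]
where $b_{p+1}=0$. Put $\mu=2/(2+m)$. Then $\mu(1+b_j)\ge1$ for $j\le p$, and (H3) reads $\|\x_{k+1}-\x_k\|\le C\sigma_k^\mu$.

For an interval of integers $I=[s,t]$, write $\omega(I)=\omega(s,t)$ and $\osc(I)=\max_{k,l\in I}\|\x_k-\x_l\|$. Call $I$ \emph{$(j,R)$-free} if $\dist(\z_k,\Gamma^{j-1})\ge R$ for all $k\in I$. We prove the following statement for $j=p,p-1,\dots,0$.

\begin{quote}
$(\mathrm P_j)$ There is $R_j\in(0,1]$ such that, for $0<R\le R_j$, every $(j,R)$-free interval $I$ with $\omega(I)\le R^{1+b_j}$ satisfies $\osc(I)\le R$.
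\end{quote}

This suffices. Every interval is $(0,R)$-free, so $(\mathrm P_0)$ gives $\osc(I)\le\omega(I)^{10/11}$ when $\omega(I)$ is small. The lemma then follows from (H4), as $(10/11)^2>4/5$.

\medskip\noindent\emph{Step 1: cutting an interval.}
Given $I$ and $\eta>0$, partition $I$ greedily, from left to right, into maximal intervals of cost at most $\eta$. Each part except the last, together with the step that follows it, costs more than $\eta$. So there are at most $1+\omega(I)/\eta$ parts. A step between two parts moves $\x_k$ by at most $C\sigma_k^\mu\le C\eta^\mu(1+\sigma_k/\eta)$. Therefore
\begin{equation}\label{eq:cut}
\osc(I)\le C\Big(1+\frac{\omega(I)}\eta\Big)\Big(\eta^\mu+\max_{I'\subset I,\ \omega(I')\le\eta}\osc(I')\Big).
\end{equation}

Fix $j$, and assume $(\mathrm P_{j+1})$ if $j<p$. Applying (\ref{eq:cut}) with $\eta=r^{1+b_{j+1}}$ shows that, for all sufficiently small $r$,
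\begin{equation}\label{eq:free}
\osc(I)\le C\big(r+\omega(I)\,r^{-b_{j+1}}\big)\qquad\text{for every $(j+1,r)$-free interval $I$.}
\end{equation}
For $j=p$ this holds vacuously, because $\Gamma^p=\Gamma$.

\medskip\noindent\emph{Step 2: an a priori bound.}
Write $b=b_j$. We prove $(\mathrm P_j)$ by induction on the number of elements of $I$, for all $R\le R_j$ at once. All constants below are independent of $I$, $R$ and $R_j$. The number $R_j$ is determined by finitely many smallness requirements in terms of these constants.

A singleton has zero oscillation. Let $I$ be a longer $(j,R)$-free interval with $\omega(I)\le R^{1+b}$. A proper subinterval $I'$ of positive cost is $(j,R')$-free for $R'=\omega(I')^{1/(1+b)}\le R$. The induction hypothesis thus gives $\osc(I')\le\omega(I')^{1/(1+b)}$. For zero cost the same bound follows from (H3). For $I$ itself it holds up to a constant factor, by removing the last step and using (H3).

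Introduce the scales
\[
d=R^{1+8M},\qquad r=\frac{d^2}R=R^{1+16M},\qquad \eta=d^{(1+M)(1+b)}.
\]
Put $\lambda=1/((1+M)(1+b))$, so that $\lambda>1/2$. The bounds just obtained and (H4) give
\begin{equation}\label{eq:apriori}
\|\z_t-\z_s\|\le C\omega(s,t)^\lambda=Cd\,\big(\omega(s,t)/\eta\big)^{\lambda}\qquad(s\le t\text{ in }I).
\end{equation}

\medskip\noindent\emph{Step 3: two visits near the same piece.}
Say that an index $k$ is \emph{near} a piece of $S^j$ if $\z_k$ is at distance less than $r$ from it. Suppose that $s<t$ in $I$ are near the same piece and that $\omega(s,t)\le\eta$. We claim that
\begin{equation}\label{eq:tube}
\|\x_t-\x_s\|\le C\big(\eta^\mu+(rd)^{\mu/2}\big).
\end{equation}

Choose $\ba,\ba'$ in the piece within distance $r$ of $\z_s,\z_t$, respectively. Then $\|\ba'-\ba\|\le Cd$ by (\ref{eq:apriori}). For small $R_j$ we have $\dist(\ba,\Gamma^{j-1})\ge R/2$, and $d/R=R^{8M}$ is as small as we wish. So Lemma~\ref{lem:field} applies with $R/2$ in place of $R$. It gives a field $\xi=(\xi_x,\xi_y)$ with Lipschitz constant $Cd/R$. Put
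\[
\e=\z_t-\z_s,\qquad B=\ip{\x_t-\x_s}{\y_t-\y_s}\ge0.
\]
By (\ref{eq:apriori}) and Lemma~\ref{lem:field}(i),
\begin{equation}\label{eq:xi}
\|\e\|\le Cd,\qquad \|\xi(\z_k)-\e\|\le Cr\le Cd\qquad(s\le k\le t).
\end{equation}
We estimate in two ways the Riemann sum
\[
\Sigma=\sum_{k=s}^{t-1}\ip{\x_{k+1}-\x_k}{\xi_y(\z_{k+1})}.
\]

First, remove the interior points of the partition $s<s+1<\dots<t$ one at a time. When $i\ge1$ interior points remain, one of them, say $k$, has neighbors $k^-<k<k^+$ with $\omega(k^-,k^+)\le2\eta/i$. By (\ref{eq:apriori}), its removal changes the Riemann sum by
\[
\big|\ip{\x_k-\x_{k^-}}{\xi_y(\z_k)-\xi_y(\z_{k^+})}\big|\le C\,\frac dR\,d^2\,i^{-2\lambda}=Crd\,i^{-2\lambda}.
\]
These changes add up to at most $Crd$, since $2\lambda>1$. The final sum is $\ip{\x_t-\x_s}{\xi_y(\z_t)}$. With (\ref{eq:xi}) we obtain
\begin{equation}\label{eq:low}
\Sigma\ge B-Crd.
\end{equation}

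Second, fix $k\in[s,t-1]$ with $\sigma_k>0$; the other terms of $\Sigma$ vanish by (H3). Put $h=\sigma_k/(2\eta)\le1$. Lemma~\ref{lem:field}(ii) and (\ref{eq:xi}) give $\z'=(\x',\y')\in\Gamma$ with
\[
\z_{k+1}-\z'=h\,\xi(\z_{k+1})+O(h^2r)=h\,(\e+O(r)).
\]
We can rewrite (H2) as
\[
\ip{\x_{k+1}-\x_k}{\y_{k+1}-\y'}\le\sigma_k^2+\ip{\x_{k+1}-\x'}{\y_{k+1}-\y'}.
\]
Since $\|\x_{k+1}-\x_k\|\le Cd$, the left side is $h\ip{\x_{k+1}-\x_k}{\xi_y(\z_{k+1})}+O(h^2rd)$. The right side is $\sigma_k^2+h^2(B+O(rd))$. Dividing by $h$,
\[
\ip{\x_{k+1}-\x_k}{\xi_y(\z_{k+1})}\le2\eta\sigma_k+\frac{\sigma_k}{2\eta}(B+Crd).
\]
Summing over $k$ gives $\Sigma\le2\eta^2+B/2+Crd$. Together with (\ref{eq:low}), this yields $B\le4\eta^2+Crd$. Now (H1) proves (\ref{eq:tube}).

\medskip\noindent\emph{Step 4: an arbitrary interval of cost at most $\eta$.}
Let $[s,t]\subset I$ have cost at most $\eta$. An index of $I$ that is near no piece of $S^j$ satisfies $\dist(\z_k,\Gamma^j)\ge r$, because $I$ is $(j,R)$-free and $r\le R$. Starting at $s$, advance to the first index that is near some piece. Jump to the last index in $[s,t]$ that is near the same piece, take one step, and repeat until $t$ is reached.

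No piece is used twice. Hence $[s,t]$ is traversed by a bounded number of jumps, single steps and $(j+1,r)$-free intervals. Applying (\ref{eq:tube}), (H3) and (\ref{eq:free}) to these, we get
\begin{equation}\label{eq:four}
\|\x_t-\x_s\|\le C\big(\eta^\mu+(rd)^{\mu/2}+r+\eta\,r^{-b_{j+1}}\big).
\end{equation}

\medskip\noindent\emph{Step 5: closing the induction.}
Write $\eta=R^{\ell+b}$. Since $M,b\le1/10$,
\[
\ell=1+(9M+8M^2)(1+b)\le1+10.8M<4.
\]
The four terms in (\ref{eq:four}) are the powers of $R$ with exponents
\[
\frac{2(\ell+b)}{2+m},\qquad\frac{2+24M}{2+m},\qquad1+16M,\qquad\ell+b-(1+16M)b_{j+1}.
\]
Each of these exceeds $\ell$. For the first, use $2b>4m\ge m\ell$. For the second, use
\[
(2+m)\ell\le(2+M)(1+10.8M)\le2+23.68M.
\]
The third is clear, and the fourth follows from the choice of $b_j$.

So (\ref{eq:four}) is at most $CR^{\ell+\delta}$ for a fixed $\delta>0$. We also have $1+\omega(I)/\eta\le2R^{1-\ell}$. Now (\ref{eq:cut}) gives $\osc(I)\le CR^{1+\delta}$, which is at most $R$ if $R_j$ is small. This proves $(\mathrm P_j)$. \qed

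\subsection{The proof of Theorem~\ref{thm:conv}}

If $M=0$, replace $\beta$ by $1/10$. This preserves the hypotheses, so we may assume $M>0$. By Lemma~\ref{lem:descent}(ii), $\sup_{t>s}\omega(s,t)=O(s^{-\kappa})$. Lemmas~\ref{lem:chain} and~\ref{lem:main} then give $\sup_{t>s}\|\z_t-\z_s\|=O(s^{-4\kappa/5})$. Hence $\w^{(k)}$ converges to some $\w^*$ at a polynomial rate. Passing to the limit in $\nabla v(\w^{(k)})\in\partial\bar u(\w^{(k+1)})$ gives $0\in\partial\bar u(\w^*)-\nabla v(\w^*)$. This set is the limiting subdifferential of $F$ at $\w^*$. \qed

\subsection{The proof of Lemma~\ref{lem:kernel}}

Put $\underline t=\min\{t,t'\}$, so that $\underline t\le\tau\le1$. Since $a_j=0$ or $a_j\ge1$, we have
\begin{equation}\label{eq:polar}
\underline t^{\,a_j}|e^{\ii\Delta_j}-1|\le\big|t^{a_j}e^{\ii\theta_j}-t'^{\,a_j}e^{\ii\theta_j'}\big|\le a_j|t-t'|+|\zeta_j|.
\end{equation}

(i) We have $\zeta_0=(\zeta_0-\tau\zeta_1)+\tau\zeta_1$, and $\zeta_j=\sum_{i=j}^J(\zeta_i-\zeta_{i+1})$ for $j\ge1$. Comparing with (\ref{eq:E}) gives
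\begin{equation}\label{eq:soft}
\tau^N|\zeta_0|\le(J+1)\sqrt E,\qquad \tau^{ma_J/2}|\zeta_j|\le(J+1)\sqrt E\quad(0\le j\le J).
\end{equation}
As $|\sin\Delta_0|\le|\zeta_0|$, the last term of (\ref{eq:D}) has absolute value at most $|t'-t|\sqrt E$. This proves the first inequality.

Let $Z=\max_{1\le j\le J}|\zeta_j|$ be attained at the index $i$, and suppose $Z>0$. Let $l\le J+1$ be the first index after $i$ with $|\zeta_l|\le Z/2$. Some $j\in[i,l-1]$ satisfies $|\zeta_j-\zeta_{j+1}|\ge Z/(2J)$. For this $j$ we also have $2\tau^{a_j}\ge|\zeta_j|>Z/2$. Therefore
\[
E\ge(Z/4)^m\big(Z/(2J)\big)^2=cZ^q.
\]
By (\ref{eq:polar}) and $|\zeta_0|\le\sqrt E+Z$, we have $\varrho\le C(|t'-t|+\sqrt E+Z)$. All these quantities are bounded and $q\ge2$, so the second inequality follows.

(ii) Expand (\ref{eq:E}) by means of
\begin{align*}
|\zeta_j|^2&=2\tau^{2a_j}(1-\cos\Delta_j),\\
\operatorname{Re}(\zeta_j\bar\zeta_{j+1})&=\tau^{a_j+a_{j+1}}\big(1-\cos\Delta_j-\cos\Delta_{j+1}+\cos(\Delta_j-\Delta_{j+1})\big).
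\end{align*}
By the addition formulas, these are sums of $3$ and $7$ products of a function of $P$ and a function of $P'$, respectively. So each of the first $J$ squares in (\ref{eq:E}) contributes $13$ products, and the last contributes $3$. The other two terms of (\ref{eq:D}) contribute $3$ and $4$. The total is $13J+10=13n+23$. Let $X$ collect the factors that depend on $P'$. Let $-Y$ collect those that depend on $P$, together with the numerical coefficients. Then $D(P,P')=-\ip{Y(P)}{X(P')}$. Apart from constants, the only coordinates of $X$ without a positive power of $t$ are $\cos\theta_0$ and $\sin\theta_0$, which come from $|\zeta_0|^2$.

Consider a term in the expansion of $E$, and let $l$ be the largest index of a $\zeta$ in it. We claim that its total power of $\tau$ is at least $\nu a_l$. For the terms with $|\zeta_l|^2$, and for $\tau\operatorname{Re}(\zeta_0\bar\zeta_1)$, this follows from $\nu\le2$. For the remaining cross terms it reads $(1+m)a_j+a_{j+1}\ge\nu a_{j+1}$, which holds because
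\[
(\nu-1)a_{j+1}=\frac{2+m}{2+M}\Big(1+\frac M2\Big)a_j=\Big(1+\frac m2\Big)a_j.
\]
Recall also that $N\ge\nu$ and $\nu_x\le1$. It follows that every coordinate of $X$ has the form $t^\gamma\psi(\theta_0,\dots,\theta_l)$, where $\psi$ is a trigonometric polynomial, $\gamma\ge\nu_xa_l$, and either $\gamma=0$ or $\gamma\ge\nu_x$. By (\ref{eq:polar}), the increment of such a function between $P$ and $P'$ is at most
\[
C|t^\gamma-t'^{\,\gamma}|+C\underline t^{\,\gamma}\sum_{i\le l}|e^{\ii\Delta_i}-1|
\le C|t-t'|^{\nu_x}+C\sum_{i\le l}\big(\underline t^{\,a_i}|e^{\ii\Delta_i}-1|\big)^{\nu_x}\le C\varrho^{\nu_x}.
\]
In the same way, the increment of $Y$ is at most $C\varrho^{\nu_y}$. Since $(2+\alpha)\nu_x=(2+\beta)\nu_y=q$, the proof is complete. \qed

\subsection{The proof of Lemma~\ref{lem:mm}}

The constants in this proof do not depend on $t_*$. If $(P,P')\in\PM$, then $Q(P'|P)\le Q(P|P)=t^S$. By Lemma~\ref{lem:kernel}(i) and the choice of $S$,
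\begin{equation}\label{eq:short}
t'\le t,\qquad\varrho(P,P')\le Ct^{K+1}.
\end{equation}

\medskip\noindent\emph{Local estimates.}
Fix $P$ with $0<t\le t_*$. Use $(t,\theta)$ as local coordinates, with Euclidean distance $|\cdot|$, and let $\mathcal B$ be the closed ball of radius $t^{A+4}$ about $P$. By (\ref{eq:polar}), a point at $\varrho$-distance $O(t^K)$ from $P$ is at coordinate distance $O(t^{K-a_J})$ from it. Since $K-a_J\ge A+5$, such a point lies in $\mathcal B$ when $t_*$ is small.

Let $\nabla_2$ denote the gradient in the second argument of $D$, and let $H$ be the Hessian of $D(P,\cdot)$ at $P$. By (\ref{eq:soft}), $E\ge c\tau^A|e^{\ii\Delta_j}-1|^2$ for every $j$. So Lemma~\ref{lem:kernel}(i) gives $H\succeq ct^AI$. Since $\nabla_2D$ vanishes on the diagonal, its derivative in the first argument at $(P,P)$ is $-H$.

The function $D$ is a sum of trigonometric polynomials multiplied by nonnegative powers of $t$ and $t'$. Its derivatives of order at most three are therefore $O(t^{-3})$ on $\mathcal B\times\mathcal B$. Throughout $\mathcal B\times\mathcal B$, the derivatives of $\nabla_2D$ in the first and second arguments are thus $-H+O(t^{A+1})$ and $H+O(t^{A+1})$. For small $t_*$, it follows that $Q(\cdot|P)$ is $ct^A$-strongly convex on $\mathcal B$, and that
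\begin{equation}\label{eq:mixed}
|\nabla_2D(P,\tilde P')-\nabla_2D(\tilde P,\tilde P')|\ge ct^A|P-\tilde P|\qquad(\tilde P,\tilde P'\in\mathcal B).
\end{equation}

\medskip\noindent(i) Put $\delta=\varrho(P,\tilde P)+\varrho(P',\tilde P')$ and $T=\max\{t,\tilde t\}$.

Suppose first that $\delta\ge T^K$. The triangle inequality and (\ref{eq:short}) give
\[
\delta\le2\varrho(P,\tilde P')+CT^{K+1}\le2\varrho(P,\tilde P')+Ct_*\delta.
\]
So $\varrho(P,\tilde P')\ge\delta/4$ for small $t_*$. Consequently
\[
Q(\tilde P'|P)-Q(P'|P)\ge c\delta^q-t^S\ge(c-t_*^q)\delta^q,
\]
which proves the claim in this case.

Suppose next that $\delta<T^K$. Then $0<T\le2t$. The points $P',\tilde P,\tilde P'$ are at $\varrho$-distance $O(t^K)$ from $P$, so they lie in $\mathcal B$. The minimizers $P'$ and $\tilde P'$ are interior points of $\Omega$. Hence $\nabla Q(P'|P)=0=\nabla Q(\tilde P'|\tilde P)$, where the gradient is taken in the variable being minimized. By (\ref{eq:mixed}),
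\[
ct^A|P-\tilde P|\le|\nabla Q(\tilde P'|P)|=|\nabla Q(\tilde P'|P)-\nabla Q(P'|P)|\le Ct^{-3}|P'-\tilde P'|.
\]
Thus $\delta\le Ct^{-A-3}|P'-\tilde P'|$. Strong convexity now gives
\[
Q(\tilde P'|P)-Q(P'|P)\ge ct^A|P'-\tilde P'|^2\ge ct^{3A+6}\delta^2\ge ct^{Km}\delta^2\ge c\delta^{q}.
\]

\medskip\noindent(ii) Let $(P,P')\in\PM$ with $t>0$. By (\ref{eq:short}), $P'\in\mathcal B$. The derivative of $Q(\cdot|P)$ in $t'$ at $P$ is $St^{S-1}\ne0$. Hence $Q(P'|P)<t^S$, and so $t'<t$. With $h=t-t'$, we have
\[
0<h\le t^{A+4},\qquad t/2\le t'\le\tau\le t,\qquad|\Delta_0|\le t^{A+4}.
\]
Put $\epsilon=1/(4(J+1))$. With $t'$ held fixed, the angles of $P'$ minimize
\[
W=E-4\epsilon\tau^Nh\sin\Delta_0.
\]
We compare with the choice in which all gears turn together:
\[
\Delta_0=s:=\epsilon h\tau^{-N},\qquad\Delta_j=s\,\tau^{-1-a_j}\quad(1\le j\le J).
\]
Here $0<s\le1$, because $N<A$ and $t_*$ is small. For this choice the linear terms cancel in each of the first $J$ squares of (\ref{eq:E}). Since $|e^{\ii x}-1-\ii x|\le x^2/2$, these squares add up to at most
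\[
Js^4\tau^{-4-2a_J}\le Jh^4\tau^{-2(1+m)a_J}\le Ch^4t^{-2A}\le Ct^8h^2.
\]
The last term of (\ref{eq:E}) is at most $\tau^{ma_J-2}s^2=\epsilon^2h^2$. Using $\sin s\ge s/2$, we find
\[
\min W\le\epsilon^2h^2+Ct^8h^2-2\epsilon^2h^2\le-\epsilon^2h^2/2.
\]
As $E\ge0$, the actual minimizer satisfies $\sin\Delta_0\ge\epsilon h\tau^{-N}/8$. We have $\tau^N\le t$ and $\log(t/t')\le2h/t$. Therefore
\begin{equation}\label{eq:drift}
\frac\epsilon{16}\log\frac t{t'}\le\Delta_0\le t^{A+4}.
\end{equation}

Along the sequence $P_k$, the numbers $t_k$ are positive and decreasing. If their limit were positive, a limit point of $(P_k,P_{k+1})$ would be an element of $\PM$ with $t'=t>0$, which we have excluded. So $t_k\to0$. By (\ref{eq:drift}), the increments of $\theta_0$ are positive, tend to zero, and have infinite sum. Hence every angle is a limit point. \qed

\subsection{The proof of Lemma~\ref{lem:ext}}

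Define the finite convex functions
\begin{align*}
\varphi_1(\w)&=\max_{(\x,\y,f)\in\mathcal J}\big\{f+\ip{\y}{\w-\x}+c_0\|\w-\x\|^{2+\alpha}\big\},\\
\psi(\g)&=\max_{(\x,\y,f)\in\mathcal J}\big\{\ip{\x}{\g}-f+c_0\|\g-\y\|^{2+\beta}\big\},
\end{align*}
and let $\varphi_2=\psi^*$. This function is finite, since $\psi$ grows superlinearly. Let $(\x,\y,f)\in\mathcal J$. By (\ref{eq:jets}), this triple attains the first maximum at $\w=\x$ and the second at $\g=\y$. Hence
\begin{equation}\label{eq:common}
\y\in\partial\varphi_1(\x)\cap\partial\varphi_2(\x).
\end{equation}

For $\gamma\ge2$, Clarkson's inequality states that $\|\frac{\w+\w'}2\|^\gamma+\|\frac{\w-\w'}2\|^\gamma\le\frac12(\|\w\|^\gamma+\|\w'\|^\gamma)$. Applying it inside the first maximum gives
\[
\varphi_1\Big(\frac{\w+\w'}2\Big)\le\frac{\varphi_1(\w)+\varphi_1(\w')}2-c\|\w-\w'\|^{2+\alpha}.
\]
The function $\psi$ satisfies the same inequality with exponent $2+\beta$. Combine these with the subgradient inequalities at the two endpoints. For the difference $(\Delta\w,\Delta\g)$ of two points of the graph of $\partial\varphi_1$, we get $\ip{\Delta\w}{\Delta\g}\ge c\|\Delta\w\|^{2+\alpha}$. For the graph of $\partial\varphi_2$, we get $\ip{\Delta\w}{\Delta\g}\ge c\|\Delta\g\|^{2+\beta}$.

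Now take the proximal average
\[
\varphi(\w)=\min_{\e\in\RB^p}\Big\{\tfrac12\varphi_1(\w+\e)+\tfrac12\varphi_2(\w-\e)+\tfrac12\|\e\|^2\Big\}.
\]
It is finite, convex and semialgebraic. By the rule for partial minimization, $\g\in\partial\varphi(\w)$ if and only if some $\e$ satisfies
\[
\g-\e\in\partial\varphi_1(\w+\e)\qquad\text{and}\qquad\g+\e\in\partial\varphi_2(\w-\e).
\]
Taking $\e=0$ and using (\ref{eq:common}) shows that $\y\in\partial\varphi(\x)$ for all $(\x,\y,f)\in\mathcal J$. For two such triples $(\w,\g,\e)$, the differences satisfy
\begin{align*}
\ip{\Delta\w}{\Delta\g}&=\tfrac12\ip{\Delta\w+\Delta\e}{\Delta\g-\Delta\e}+\tfrac12\ip{\Delta\w-\Delta\e}{\Delta\g+\Delta\e}+\|\Delta\e\|^2\\
&\ge c\|\Delta\w+\Delta\e\|^{2+\alpha}+c\|\Delta\g+\Delta\e\|^{2+\beta}+\|\Delta\e\|^2.
\end{align*}
If the points $\w$ range over a bounded set, then $\Delta\g$ is bounded, and hence so is $\Delta\e$. On such a set we conclude that
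\[
\ip{\Delta\w}{\Delta\g}\ge c\big(\|\Delta\w\|^{2+\alpha}+\|\Delta\g\|^{2+\beta}\big).
\]
In particular, $\|\Delta\g\|^{1+\beta}\le C\|\Delta\w\|$. So $\varphi$ is $C^1$ and satisfies both inequalities of Assumption~\ref{ass:exp}. \qed

\subsection{The proof of Theorem~\ref{thm:div}}

Decreasing $\alpha$ and $\beta$ slightly preserves the hypothesis and strengthens the conclusion. So we may assume that they are rational. Append zero coordinates to $X$ and $Y$ so that they map into $\RB^p$. Consider the compact semialgebraic sets
\[
\mathcal J_v=\big\{(X(P),Y(P),0):P\in\Omega\big\},\qquad
\mathcal J_u=\big\{(X(P'),Y(P),t'^{\,S}):(P,P')\in\PM\big\}.
\]
For the elements of $\mathcal J_v$ given by $P$ and $\tilde P$, the left side of (\ref{eq:jets}) is $D(P,\tilde P)$. For the elements of $\mathcal J_u$ given by $(P,P')$ and $(\tilde P,\tilde P')$, it is $Q(\tilde P'|P)-Q(P'|P)$. By Lemmas~\ref{lem:kernel} and~\ref{lem:mm}(i), both sets satisfy (\ref{eq:jets}). Lemma~\ref{lem:ext} provides functions $u$ and $v$ with
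\begin{equation}\label{eq:match}
\nabla u(X(P'))=Y(P)=\nabla v(X(P))\qquad\text{for all }(P,P')\in\PM.
\end{equation}

To obtain coercivity, add $\max\{\|\w\|^2-R^2,0\}^l$ to $u$, where $R>\max_\Omega\|X\|$ and $l\ge2$ is an integer. This term is convex and semialgebraic, and its gradient is locally Lipschitz. So it preserves (\ref{eq:match}) and both inequalities of Assumption~\ref{ass:exp}. The original function $u-v$ has polynomial growth, so the new one is coercive for large $l$.

Choose $P_0$ with $t_0=t_*$, and let $P_{k+1}$ minimize $Q(\cdot|P_k)$. Then $(P_k,P_{k+1})\in\PM$ for all $k$, by (\ref{eq:short}). By (\ref{eq:match}) and the strict convexity of $u$, the sequence $\w^{(k)}=X(P_k)$ is the CCCP sequence starting from $X(P_0)$. By Lemmas~\ref{lem:mm}(ii) and~\ref{lem:kernel}(ii), its set of limit points is the circle $X(\{t=0\})$. \qed

\subsection{The proof of Theorem~\ref{thm:threshold}}

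By Theorem~\ref{thm:conv}, a nonconvergent instance on $\RB^p$ requires $20m(1+16M)^p\ge1$. This is the lower bound. The upper bound is Theorem~\ref{thm:div} with $n=1+\lfloor\log(6/m)/\log(1+M/2)\rfloor$. For $m\le M\le1/10$, it is at most an absolute multiple of $M^{-1}\log(1/m)$.

If $m\le1/400$, the lower bound is at least $\log(1/m)/(32M)$. If $m>1/400$, then $M^{-1}\log(1/m)\le400\log400$, and the trivial bound $p^*\ge1$ suffices. \qed

\subsection{The proof of Corollary~\ref{cor:regimes}}

Admissibility is preserved when an exponent is decreased. Put $n=\lfloor(p-23)/13\rfloor$.

For (i), let $\varepsilon=\gamma(\log p)/p$ with $\gamma>0$ fixed. Then
\[
\varepsilon(1+16\varepsilon)^p=p^{16\gamma-1+o(1)},\qquad\varepsilon(1+\varepsilon/2)^n=p^{\gamma/26-1+o(1)}.
\]
For large $p$, Theorem~\ref{thm:conv} applies if $\gamma<1/16$, and Theorem~\ref{thm:div} applies if $\gamma>26$.

For (ii), both displayed bounds are less than $\beta$ when $p$ is large. So we can apply the two theorems with $m=\alpha$ and $M=\beta$.

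For (iii), apply Theorem~\ref{thm:div} with $n=1$ and $\beta=\max\{\alpha,12/\alpha\}$.

The hypotheses of both theorems are symmetric in $\alpha$ and $\beta$, which gives the last assertion. \qed

\end{document}
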